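# Offline Reinforcement Learning with Perturbed Data Sources: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Xiong, Shen and Yang (2023) study offline reinforcement learning (RL) from datasets generated by random perturbations of a target task. Their main theorem bounds the suboptimality of an algorithm called HetPEVI. This work gives a short, elementary proof that their bound is attained, under the same assumptions and with a smaller burn-in. The proof treats each source as one observation. This removes the subsampling lemma, the separate treatment of sample uncertainty, and the concentrability calculation.

The proof applies to HetPEVI with two changes, one to the data selection and one to the penalty. Some change is unavoidable, because the theorem is false for HetPEVI as published: we give instances of horizon $H$ on which the claimed gap is $\tilde O(H^{3/4})$ and the actual gap is at least $H/2$. Finally, the lower bound of the same paper is re-proved in full from a single construction.

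## 1. Introduction

Offline RL learns a policy from logged data, and the logs often come from many similar environments. Shi et al. (2023) model this by $L$ source Markov decision processes (MDPs), each drawn at random with the target MDP as its mean and each supplying $K$ trajectories. Their main theorem (their Theorem 5.1) asserts that, when $K$ exceeds $1/d^{\min}$ by a logarithmic factor, the output of HetPEVI satisfies

$$
\mathrm{Gap}(\hat\pi)=\tilde O\left(\sqrt{\frac{C^\dagger H^4S}{L^\dagger K}}+\sqrt{\frac{H^4}{L^\dagger}}\right)\tag{1}
$$

with probability at least $1-\delta$. The coverage parameters $L^\dagger,C^\dagger,d^{\min}$ are recalled in Section 3. Their analysis tracks the sampling error within each source separately from the error due to having finitely many sources. This work asks:

*Can (1) be proved by counting sources alone?*

**Challenges.** Any such proof must decouple the transitions observed at step $h$ from the value estimate $\hat V_{h+1}$. HetPEVI attempts this by subsampling within each source. However, the random kernel of a source at step $h$ also decides which states that source covers at step $h+1$, and this dependence survives the subsampling.

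**Contributions.**

- We prove (1), with an explicit constant and without its first term, for a modified algorithm called Split-HetPEVI (Theorem 5.1). The only probabilistic tools are Markov's inequality and the Chernoff bound.
- We do not prove (1) for the unmodified HetPEVI, since it is false for every choice of the penalty constant (Theorem 4.1). If the independence asserted in the original proof is added as a hypothesis, our argument covers the unmodified algorithm in two paragraphs (Proposition 5.2).
- We obtain both parts of the lower bound of Shi et al. from one construction and one divergence computation (Theorem 3.1).

**Table 1.** Ingredients of the two upper bound arguments.

| Task | Shi et al. (2023) | This work |
|---|---|---|
| Decoupling the steps | Imported subsampling lemma, which does not suffice | Disjoint sources for different steps |
| Concentration | Separate bounds over samples and over sources | One lemma, over sources |
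| Propagating errors | An induction and a recursion | Two telescoping sums |
| Using coverage | Per-source sample counts, clipped concentrability, Cauchy–Schwarz | One Chernoff bound |

**Related Works.** The model, the equally weighted estimator and the rate (1) are due to Shi et al. (2023). We know of no other proof of their theorem and no earlier counterexample. The recent multi-source work of Xu et al. (2026) has a different, worst-case objective.

The individual tools used here are known. The telescoping analysis of pessimism follows Jin et al. (2021). Splitting data across iterations is used by Rashidinejad et al. (2021) and Xie et al. (2021), and together with empirical-variance bonuses by Reboul and Halconruy (2025). Those works split samples or trajectories, whereas we split sources. The total variance argument follows Azar et al. (2013) and, in its self-bounding form, Li et al. (2022). Lemma B.1 uses an inequality of Cesa-Bianchi et al. (2007) in the manner of Wintenberger (2017).

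## 2. Problem Formulation

### 2.1 Episodic MDPs and the Learning Goal

The target is an MDP $\mathcal M=(H,\mathcal S,\mathcal A,\mathbb P,r)$ with $S$ states, $A$ actions, rewards in $[0,1]$ and initial distribution $\xi$. For $f:\mathcal S\to\mathbb R$, write

$$
(\mathbb P_hf)(s,a)=\sum_{s'}\mathbb P_h(s'|s,a)f(s'),\qquad \mathbb B_hf=r_h+\mathbb P_hf .
$$

Let $V_1^\pi(\xi)$ be the expected total reward of a policy $\pi$ in $\mathcal M$. Fix a deterministic optimal policy $\pi^*$, with occupancy probabilities $d_h^*(s,a)$. The learner wants to make $\mathrm{Gap}(\hat\pi)=V_1^{\pi^*}(\xi)-V_1^{\hat\pi}(\xi)$ small.

### 2.2 Data Sources and Datasets

**Assumption 2.1** (Shi et al., 2023). The sources are MDPs $\mathcal M_l=(H,\mathcal S,\mathcal A,\mathbb P_l,r_l)$, $l\in[L]$, with rewards in $[0,1]$. The pairs $(r_{h,l},\mathbb P_{h,l})$ are independent over $(h,l)$. Each has an unknown law $g_h$ with mean $(r_h,\mathbb P_h)$.

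Within one pair $(r_{h,l},\mathbb P_{h,l})$, the entries may be arbitrarily dependent.

Source $l$ has an unknown behavior policy $\rho_l$ and initial distribution $\xi_l$, both fixed before the source MDPs are drawn. Given the source MDPs, all trajectories are independent, and the dataset $\mathcal D_l$ consists of $K$ trajectories of $\rho_l$ in $\mathcal M_l$ started from $\xi_l$. Let $d_{h,l}(s,a)$ be their occupancy probabilities. These depend on $\mathcal M_l$ and are therefore random.

**Miscellaneous.** We write $\mathbb E_\pi$ for expectation over a fresh trajectory $(s_h,a_h)_{h\le H}$ of $\pi$ in $\mathcal M$, with the data held fixed. The *Chernoff bound* is the fact that a sum of independent Bernoulli variables with total mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$.

## 3. Lower Bound Analysis

Let $\mathcal Z^*=\{(s,a,h):d_h^*(s,a)>0\}$ and $\mathcal L_h(s,a)=\{l:d_{h,l}(s,a)>0\}$. The coverage parameters of Shi et al. are

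$$
L^\dagger=\min_{\mathcal Z^*}|\mathcal L_h(s,a)|,\qquad
C^\dagger=\max_{\mathcal Z^*}\sum_{l\in\mathcal L_h(s,a)}\frac{\min\{d_h^*(s,a),1/S\}}{|\mathcal L_h(s,a)|\,d_{h,l}(s,a)},
$$

together with $d^{\min}$, the smallest positive $d_{h,l}(s,a)$ with $(s,a,h)\in\mathcal Z^*$. The following is their Theorem 3.1, with explicit constants.

**Theorem 3.1.** *Let $H\ge4$, $S\ge2$, $L^\dagger\ge1$, $C^\dagger\ge4/S$ and $0<\varepsilon\le H/8$. Suppose that*

$$
L^\dagger K<\frac{C^\dagger H^2S}{256\,\varepsilon^2}\qquad\text{or}\qquad L^\dagger<\frac{H^2}{64\,\varepsilon^2}.
$$

*Then there are two instances satisfying Assumption 2.1, with coverage parameters exactly $L^\dagger$ and $C^\dagger$, such that every estimator has $\mathrm{Gap}(\hat\pi)>\varepsilon$ with probability at least $1/8$ on one of them.*

In the proof (Appendix A), a source reveals one noisy bit if it visits the decisive state, and reveals nothing otherwise. This suggests measuring coverage by the effective number of sources,

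$$
L^{\rm eff}=\min_{\mathcal Z^*}\sum_{l=1}^L\min\{1,Kd_{h,l}(s,a)\}.
$$

Clearly $L^{\rm eff}=L^\dagger$ when $K\ge1/d^{\min}$.

## 4. The Split-HetPEVI Algorithm

### 4.1 Constructing the Estimates

HetPEVI and its modification share one template. Start from $\hat V_{H+1}=0$ and work backward. For each $(s,a,h)$, select a set $\mathcal I_h(s,a)$ of sources whose data visit $(s,a)$ at step $h$, and let $n=|\mathcal I_h(s,a)|$. Each selected source supplies the single number

$$
Y_l=r_{h,l}(s,a)+(\hat{\mathbb P}_{h,l}\hat V_{h+1})(s,a),
$$

where $\hat{\mathbb P}_{h,l}$ is its empirical kernel. Let $\bar Y_h(s,a)$ be the average of these numbers. Given a penalty $\Gamma_h\ge0$, set

$$
\hat Q_h=\max\{\bar Y_h-\Gamma_h,0\},\qquad
\hat\pi_h(s)\in\arg\max_a\hat Q_h(s,a),\qquad
\hat V_h(s)=\max_a\hat Q_h(s,a).\tag{2}
$$

To *discard* a triple means to set $\bar Y_h(s,a)=0$ and $\Gamma_h(s,a)=H$. In all cases $0\le\hat V_h\le H-h+1$, so $Y_l\in[0,H]$.

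### 4.2 Why HetPEVI Must Be Changed

HetPEVI first applies the subsampling of Li et al. (2022) to each dataset. The trajectories are divided into two halves. If the first half visits $(s,h)$ exactly $N'$ times, then $\lfloor N'-10\sqrt{N'\log(HS/\delta)}\rfloor$ randomly chosen transitions out of $(s,h)$ are kept from the second half. None are kept if this number is negative, and all are kept if too few are available.

Let $N_{h,l}(s,a)$ count the kept transitions. HetPEVI selects every source with $N_{h,l}(s,a)\ge1$ and discards triples with $n=0$. It uses $\Gamma_h=\min\{\Gamma_h^\alpha+\Gamma_h^\beta,H\}$, where

$$
\Gamma_h^\alpha=\frac{cH}{n}\sqrt{\sum_{l\in\mathcal I_h(s,a)}\frac{\log(SAH/\delta)}{N_{h,l}(s,a)}},\qquad
\Gamma_h^\beta=cH\sqrt{\frac{\log(SAH/\delta)}{n}} .
$$

Step 1 of the original proof (Shi et al., Appendix C.3) takes $\hat V_{h+1}$ to be independent of the estimated kernel at step $h$. Subsampling supports this conditionally on the source MDPs, but their concentration lemma also uses the randomness of those MDPs. When $\mathbb P_{h,l}$ sends source $l$ to a state, that state gains a covering source and its penalty drops. Observed successors can therefore look better than typical ones, and the effect is large enough to refute (1).

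**Theorem 4.1** (Counterexample). *Fix $c>0$ and $\delta\in(0,1)$. For infinitely many $H$, there is an instance satisfying Assumption 2.1, with $A=3$, $K=H$ and $S,L\le H^{14}$, such that with probability one*

$$
d^{\min}=1,\qquad C^\dagger=1/S,\qquad L^\dagger=H^{5/2}/4,
$$

*and the output of HetPEVI has $\mathrm{Gap}(\hat\pi)\ge H/2$.*

These instances meet the burn-in condition, and the right side of (1) is $\tilde O(H^{3/4})$. The construction is in Appendix C and is not needed for the positive results.

### 4.3 Using Each Source at One Step

**Algorithm 1** (Split-HetPEVI). Let $\iota=\log(4SAH/\delta)$. No subsampling is performed.

1. Give each source an independent, uniformly random label in $[H]$.
2. For $h=H,\dots,1$:
   - For each $(s,a)$, let $\mathcal I_h(s,a)$ consist of the sources with label $h$ that visit $(s,a)$ at step $h$.
   - If $n<4H\iota$, discard the triple. Otherwise set
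$$
\lambda=\sqrt{\frac{\iota}{Hn}},\qquad
\hat v=\frac1n\sum_{l\in\mathcal I_h(s,a)}\big(Y_l-\bar Y_h(s,a)\big)^2,\qquad
\Gamma_h(s,a)=2\lambda(H+\hat v).
$$
   - Apply (2).
3. Output $\hat\pi$.

Since $Hn$ estimates the number of all visiting sources, this penalty is essentially the $\Gamma^\beta_h$ of HetPEVI multiplied by $1+\hat v/H$. Along the optimal trajectory that factor averages to $O(1)$, which is why splitting does not worsen the rate. Like HetPEVI, the algorithm needs no knowledge of the coverage parameters.

## 5. Performance Analysis

**Theorem 5.1** (Split-HetPEVI). *Under Assumption 2.1, for every $K\ge1$ and $\delta\in(0,1)$, the output of Algorithm 1 satisfies*

$$
\mathrm{Gap}(\hat\pi)\le128\sqrt{\frac{H^4\log(4SAH/\delta)}{L^{\rm eff}}}
$$

*with probability at least $1-\delta$. On this event, whenever $K\ge1/d^{\min}$, the gap is $\tilde O(\sqrt{H^4/L^\dagger})$ and (1) holds.*

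The absence of $C^\dagger$ is consistent with Theorem 3.1. By definition $C^\dagger S\le1/d^{\min}$, so after the burn-in the first term of (1) never exceeds the second.

The same viewpoint shortens the original argument if its independence claim is granted. By Theorem 4.1, the extra hypothesis below does not follow from Assumption 2.1.

**Proposition 5.2** (HetPEVI, conditional). *Run HetPEVI with $c\ge2$. Suppose that for each $(s,a,h)$, conditionally on $\hat V_{h+1}$ and $\mathcal I_h(s,a)$, the selected $Y_l$ are independent with mean $(\mathbb B_h\hat V_{h+1})(s,a)$. Then, with probability at least $1-\delta$,*

$$
\mathrm{Gap}(\hat\pi)\le4c\sqrt{\frac{H^4\log(SAH/\delta)}{L^\dagger}}
\qquad\text{whenever}\qquad Kd^{\min}\ge1600\log\frac{6SAHL}{\delta}.
$$

Both results are proved in Appendix B.

## 6. Discussions

**Extensions.** An MDP is a Markov game in which the min-player has one action, so Theorem 4.1 also applies to the algorithm HetPEVI-Game of Shi et al. We have not worked out a repair for games, and we make no claim about their robust extension.

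**Horizon Dependence.** To reach accuracy $\varepsilon$, Theorem 3.1 requires $\Omega(H^2/\varepsilon^2)$ covering sources and Theorem 5.1 uses $\tilde O(H^4/\varepsilon^2)$. We do not narrow this gap.

## 7. Conclusions

The rate stated by Shi et al. is achievable under their assumptions, although HetPEVI does not achieve it. Once each source is used at a single step and treated as a single observation, the rate follows from one concentration lemma, two telescoping sums and a count of visiting sources.

## References

- Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91, 2013.
- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 2007.
- Jin, Y., Yang, Z., and Wang, Z. Is pessimism provably efficient for offline RL? *ICML*, 2021. arXiv:2012.15085.
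- Li, G., Shi, L., Chen, Y., Chi, Y., and Wei, Y. Settling the sample complexity of model-based offline reinforcement learning. arXiv:2204.05275, 2022.
- Rashidinejad, P., Zhu, B., Ma, C., Jiao, J., and Russell, S. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021. arXiv:2103.12021.
- Reboul, S. and Halconruy, H. How much is offline data worth online? Learning value envelopes to shape exploration. arXiv:2510.19528, 2025.
- Shi, C., Xiong, W., Shen, C., and Yang, J. Provably efficient offline reinforcement learning with perturbed data sources. *ICML*, PMLR 202:31353–31388, 2023. arXiv:2306.08364.
- Wintenberger, O. Optimal learning with Bernstein online aggregation. *Machine Learning* 106, 2017. arXiv:1404.1356.
- Xie, T., Jiang, N., Wang, H., Xiong, C., and Bai, Y. Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. *NeurIPS*, 2021.
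- Xu, M., Xia, Z., Cai, T., Zhou, D., and Si, N. Learning sequential decisions from multiple sources via group-robust Markov decision processes. arXiv:2602.01825, 2026.

## A. Proof of Theorem 3.1

### A.1 Construction of the Instances

As in Shi et al. (2023), the targets have one decisive step followed by absorbing states. Put $\Delta=2\varepsilon/H\le1/4$ and $p=4/(SC^\dagger)\le1$.

The states are $0,\dots,S-1$ and the actions are $0,1$. The reward is $1$ at state $0$ and $0$ elsewhere, and $\xi$ is the point mass at $0$. All transitions are self-loops except those from state $0$ at step $1$. There, in the target $\mathcal M^\phi$ with $\phi\in\{0,1\}$, action $\phi$ stays at $0$ with probability $\frac12+\Delta$ and the other action stays with probability $\frac12-\Delta$. Otherwise the next state is $1$.

There are $L^\dagger$ sources. Source $l$ draws an independent bit $Z_l$, equal to $\phi$ with probability $\frac12+\Delta$. At the decisive step of $\mathcal M_l$, action $Z_l$ surely stays at $0$ and the other action surely moves to $1$. Assumption 2.1 holds. Each trajectory starts at $0$ with probability $p$ and at $1$ otherwise, and takes uniformly random actions.

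Whatever $Z_l$ is, $d_{1,l}(0,a)=p/2$. For $h\ge2$ we have $d_{h,l}(0,a)=p/4$ and $d_{h,l}(1,a)\ge1/4$. Thus all $L^\dagger$ sources cover $\mathcal Z^*$. Since $\pi^*$ is at state $0$ with probability at least $1/2\ge1/S$ at every step, the second coverage parameter is $(1/S)/(p/4)=C^\dagger$.

### A.2 Establishing the Lower Bound

Let $T_l=Z_l$ if some trajectory of source $l$ starts at $0$, and let $T_l$ be a blank symbol otherwise. The first case has probability $q\le\min\{1,Kp\}$, independently of $Z_l$. Given $T_l$, the law of $\mathcal D_l$ does not depend on $\phi$. Hence, under either hypothesis of the theorem, the laws $\mathbf P_0,\mathbf P_1$ of the data satisfy

$$
\mathrm{KL}(\mathbf P_0\|\mathbf P_1)\le L^\dagger q\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}
\le16L^\dagger q\Delta^2
\le\frac{64L^\dagger\varepsilon^2}{H^2}\min\Big\{1,\frac{4K}{SC^\dagger}\Big\}<1 .
$$

The gap of $\hat\pi$ in $\mathcal M^\phi$ is $2\Delta(H-1)\hat\pi_1(1-\phi|0)$. The two gaps sum to $2\Delta(H-1)\ge3\varepsilon$, so one of them always exceeds $\varepsilon$. The two failure probabilities therefore sum to at least $1-\mathrm{TV}(\mathbf P_0,\mathbf P_1)$. By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, this is at least $1-1/\sqrt2>1/4$. ∎

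## B. Proofs of Theorem 5.1 and Proposition 5.2

### B.1 Core Lemmas

**Lemma B.1.** *Let $Y_1,\dots,Y_n\in[0,H]$ be independent, with common mean $\mu$ and variances at most $v$, and let $n\ge4H\iota$. Let $\bar Y$ be their average, and define $\lambda,\hat v$ as in Algorithm 1. With probability at least $1-3e^{-\iota}$,*

$$
|\bar Y-\mu|\le2\lambda(H+\hat v)\qquad\text{and}\qquad\hat v\le2v+H/4 .
$$

*Proof.* Put $X_l=Y_l-\mu$, so that $|\lambda X_l|\le\lambda H\le1/2$. We have $e^{x-x^2}\le1+x$ for $|x|\le1/2$, and $e^y\le1+2y$ for $y\in[0,1]$. Hence each of the three sums

$$
\sum_l(\pm\lambda X_l-\lambda^2X_l^2),\qquad\sum_l(X_l^2-2v)/H^2
$$

has an exponential of mean at most $1$. By Markov's inequality, all three are at most $\iota$ with probability at least $1-3e^{-\iota}$.

Write $\bar X=\bar Y-\mu$. Since $\frac1n\sum_lX_l^2=\hat v+\bar X^2$ and $\iota/n=\lambda^2H$, these bounds give

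$$
|\bar X|\le\lambda(H+\hat v+\bar X^2),\qquad\hat v+\bar X^2\le2v+H/4 .
$$

To finish, use $\lambda\bar X^2\le|\bar X|/2$. ∎

The second lemma is deterministic. Define

$$
w_h(s,a)=\mathrm{Var}_{s'\sim\mathbb P_h(\cdot|s,a)}\big(\hat V_{h+1}(s')\big),\qquad
G=2\sum_{h=1}^H\mathbb E_{\pi^*}\Gamma_h(s_h,a_h).
$$

**Lemma B.2.** *Suppose that in (2) we have $|\bar Y_h-\mathbb B_h\hat V_{h+1}|\le\Gamma_h$ at every $(s,a,h)$. Then*

$$
\mathrm{Gap}(\hat\pi)\le G\qquad\text{and}\qquad\sum_h\mathbb E_{\pi^*}w_h(s_h,a_h)\le H^2+2HG .
$$

*Proof.* Since $\mathbb B_h\hat V_{h+1}\ge0$, the hypothesis gives

$$
0\le\mathbb B_h\hat V_{h+1}-\hat Q_h\le2\Gamma_h .\tag{3}
$$

For any policy $\pi$, telescoping gives

$$
V_1^\pi(\xi)-\mathbb E_{s\sim\xi}\hat V_1(s)=\sum_h\mathbb E_\pi\big[(\mathbb B_h\hat V_{h+1})(s_h,a_h)-\hat V_h(s_h)\big].
$$

We always have $\hat V_h(s_h)\ge\hat Q_h(s_h,a_h)$, with equality under $\hat\pi$. By (3), the right side is therefore at most $G$ for $\pi^*$ and at least $0$ for $\hat\pi$. Subtracting proves the first claim.

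Next let $U_h=H-\hat V_h\in[0,H]$. By (3) and $r_h\ge0$, we have $U_h(s)\le(\mathbb P_hU_{h+1})(s,a)+2\Gamma_h(s,a)$. Squaring is increasing and $2H$-Lipschitz on $[0,H]$, so at every $(s,a)$,

$$
w_h=\mathbb P_h(U_{h+1}^2)-(\mathbb P_hU_{h+1})^2\le\mathbb P_h(U_{h+1}^2)-U_h(s)^2+4H\Gamma_h .
$$

Take $\mathbb E_{\pi^*}$ and sum over $h$. The first two terms telescope to at most $H^2$, and the last sums to $2HG$. ∎

### B.2 Main Proofs

*Proof of Theorem 5.1.*

**Step 1: one unbiased observation per source.** Fix $(s,a,h)$ and condition on:

- the labels;
- the entire datasets of the sources whose label is not $h$;
- the states and actions through step $h$ in the datasets of the sources whose label is $h$.

This determines $\hat V_{h+1}$ and $\mathcal I_h(s,a)$. The sources remain independent, because given the labels we have conditioned on each source separately.

For a source with label $h$, the revealed data involve only the kernels $\mathbb P_{t,l}$ with $t<h$. Thus $(r_{h,l},\mathbb P_{h,l})$ still has law $g_h$. Its reward at $(s,a)$ has mean $r_h(s,a)$ and variance at most $1/4$, and each successor that it records there has law $\mathbb P_h(\cdot|s,a)$.

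These successors may be dependent, but by convexity an average of variables of variance $w_h(s,a)$ has variance at most $w_h(s,a)$. The selected $Y_l$ are therefore independent, with mean $(\mathbb B_h\hat V_{h+1})(s,a)$ and variance at most $2w_h(s,a)+1/2$.

Apply Lemma B.1 and take a union bound. With probability at least $1-3\delta/4$, every triple that is not discarded satisfies

$$
|\bar Y_h-\mathbb B_h\hat V_{h+1}|\le\Gamma_h\le8\lambda(H+w_h).\tag{4}
$$

Discarded triples satisfy the first inequality trivially, so Lemma B.2 applies on this event.

**Step 2: counting the sources.** Let $\lambda_0=2\sqrt{\iota/L^{\rm eff}}$, which is a function of the source MDPs. The claim is that $\mathrm{Gap}(\hat\pi)\le64\lambda_0H^2$. This is trivial when $\lambda_0>1/(64H)$, since the gap is at most $H$.

For this step only, condition on source MDPs with $\lambda_0\le1/(64H)$. Then $L^{\rm eff}\ge16H\iota$. Each source $l$ belongs to $\mathcal I_h(s,a)$ independently, with probability

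$$
\frac{1-(1-d_{h,l}(s,a))^K}{H}\ge\frac{\min\{1,Kd_{h,l}(s,a)\}}{2H}.
$$

On $\mathcal Z^*$, the mean of $n$ is thus at least $L^{\rm eff}/(2H)\ge8\iota$. By the Chernoff bound, except with probability $SAHe^{-\iota}=\delta/4$, every triple in $\mathcal Z^*$ has $n\ge L^{\rm eff}/(4H)\ge4H\iota$. Such a triple is not discarded and has $\lambda\le\lambda_0$.

**Step 3: solving for $G$.** The exceptional events of Steps 1 and 2 have total probability at most $\delta$. Outside them, when $\lambda_0\le1/(64H)$, inequality (4) and Lemma B.2 give

$$
G\le16\lambda_0\Big(H^2+\sum_h\mathbb E_{\pi^*}w_h(s_h,a_h)\Big)\le32\lambda_0H^2+32\lambda_0HG\le32\lambda_0H^2+\frac G2 .
$$

Hence $\mathrm{Gap}(\hat\pi)\le G\le64\lambda_0H^2$. ∎

*Proof of Proposition 5.2.* We may assume $A\ge2$. By Hoeffding's inequality, an average of $n$ independent variables in $[0,H]$ deviates from its mean by more than $t$ with probability at most $2e^{-2nt^2/H^2}$. Taking $t=\Gamma_h^\beta$ shows that the hypothesis of Lemma B.2 holds with probability at least $1-\delta/2$. Every selected source has $N_{h,l}(s,a)\ge1$, so $\Gamma_h^\alpha\le\Gamma_h^\beta$. The first claim of Lemma B.2 now gives the result, provided that $n\ge L^\dagger$ on $\mathcal Z^*$.

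To check this, condition on source MDPs that meet the burn-in condition. Fix $(s,a,h)\in\mathcal Z^*$ and $l\in\mathcal L_h(s,a)$. Put $d=d_{h,l}(s,a)$ and $p=\sum_{a'}d_{h,l}(s,a')\ge d$. By the Chernoff bound, both halves of $\mathcal D_l$ visit $(s,h)$ at least $Kp/4$ times, except with probability $2e^{-Kp/16}$. At least $\lfloor Kp/8\rfloor\ge Kp/16$ transitions are then kept. They are chosen without reference to their actions, so all of them miss $a$ with probability at most $(1-d/p)^{Kp/16}\le e^{-Kd/16}$. The total failure probability is at most $3SAHL\,e^{-Kd^{\min}/16}\le\delta/2$. ∎

## C. Proof of Theorem 4.1

The instance is a lottery whose tickets are all equally good. A ticket drawn in the data is covered by an extra source, so it has a slightly smaller penalty. HetPEVI believes that a new draw always yields such a ticket. When deployed, it keeps rejecting its ticket and drawing again.

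### C.1 Construction of the Instance

Let $k$ be a large even integer, and put $H=K=k^2$ and $m=H^5$.

**Target MDP.** There are a hub, $H^7$ tickets, and three absorbing states called gold, silver and sink. The hub and each ticket also have their own waiting room. The transitions are as follows.

| State | Action 1 | Action 2 | Action 3 |
|---|---|---|---|
| hub | *safe*: to gold | *draw*: to a uniform ticket | *quit*: to sink |
| ticket | *cash*: to silver | *retry*: to the hub | *quit*: to sink |
| waiting room of $x$ | to $x$ | stay | *quit*: to sink |

Action 1 earns reward $1$ at gold and at silver, and all other rewards are $0$. The initial state is the hub. An optimal policy plays *safe* and then action 1, which earns $H-1$.

**Source MDPs.** Source $l$ agrees with the target, except that *draw* at step $h$ leads surely to a ticket $u_{h,l}$. These tickets are independent and uniform, so Assumption 2.1 holds.

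**Datasets.** All initial states and behavior policies are deterministic, and action 1 is played in absorbing states. A source is *placed at $(x,h)$* if it starts in the waiting room of $x$ and leaves so as to arrive at $x$ at step $h$. For $h=1$ it starts at $x$. The sources are:

1. $k^5/4$ sources that follow $\pi^*$ from the hub;
2. $m$ sources that start at silver;
3. for each $h$, $m$ sources placed at $(\text{hub},h)$ that draw and then cash;
4. for each ticket $u$ and each $h$, $k$ sources placed at $(u,h)$ that cash;
5. for each ticket $u$ and each $h$, $m$ sources placed at $(u,h)$ that retry and then quit.

For large $k$ we have $S,L\le H^{14}$. Only the first group visits $\mathcal Z^*$, which gives the stated values of $d^{\min}$, $C^\dagger$ and $L^\dagger$.

### C.2 The Policy Learned by HetPEVI

Fix any realization of the sources.

**Step 1: the penalties.** The $K$ trajectories of a source are identical. Subsampling therefore keeps the same number $N$ of copies of every transition of every source, and $N\ge1$ for large $k$. A triple visited by $j\ge1$ sources has penalty $\min\{\gamma(j),H\}$, where

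$$
\gamma(j)=\frac{\kappa H}{\sqrt j},\qquad
\kappa=c\,(1+N^{-1/2})\sqrt{\log(SAH/\delta)}=\Theta(\sqrt{\log H}).
$$

Using different constants in $\Gamma^\alpha$ and $\Gamma^\beta$ would only change $\kappa$ by a constant factor.

Put $b=\gamma(k)=\kappa H^{3/4}$. Since $\gamma(k)-\gamma(k+1)\sim\kappa\sqrt k/2$, for large $k$ we have

$$
\gamma(m)\le1/H,\qquad\gamma(k+1)\le b-6,\qquad\gamma(k^5/4)=2b/H,\qquad6\le b\le H/4 .
$$

**Step 2: the value estimates.** On visited triples, all rewards and all transitions other than *draw* are estimated exactly. The action *quit* has $\hat Q=0$. So does *safe* at steps $h\ge2$, where it is unvisited. The first group of sources, and the at least $m$ sources at silver, give

$$
\hat Q_1(\text{hub},\textit{safe})=H-1-2b,\qquad H-h\le\hat V_h(\text{silver})\le H-h+1 .
$$

Call a ticket *lucky at step $h$* if a source of the third group draws it at step $h-1$. At most $m$ tickets are lucky at each step. A lucky ticket is cashed by at least $k+1$ sources, and an unlucky one by exactly $k$. The empirical law of *draw* at step $h$ is supported on tickets that are lucky at step $h+1$.

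The penalties of *draw* and *retry* are at most $\gamma(m)\le1$. We therefore obtain, in turn,

$$
\begin{aligned}
\hat Q_h(u,\textit{cash})&\le\max\{H-h-b,0\}&&\text{for unlucky }u,\\
\hat Q_h(u,\textit{cash})&\ge H-h-b+5&&\text{for lucky }u,\\
\hat Q_h(\text{hub},\textit{draw})&\ge H-h-b+3&&\text{for }h\le H-1,\\
\hat Q_h(u,\textit{retry})&\ge H-h-b+1&&\text{for all }u\text{ and }h\le H-2 .
\end{aligned}
$$

At every step $h\le H-b$, the policy $\hat\pi$ thus draws at the hub and retries at every unlucky ticket. The comparisons are strict, so tie-breaking plays no role.

**Step 3: the true value.** In the target, each draw yields a lucky ticket with probability at most $m/H^7=H^{-2}$. With probability at least $1-1/H$, the deployed policy meets no lucky ticket and earns nothing at steps $h\le H-b$. Hence $V_1^{\hat\pi}(\xi)\le(b+1)+H\cdot\frac1H$, and

$$
\mathrm{Gap}(\hat\pi)\ge H-b-3\ge H/2 .\qquad∎
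$$
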